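# Damped Online Substitution: A Cycling Example and the Largest Safe Step Length up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The online substitution (OS) algorithm of Yang, Fujimaki, Kusumura and Liu (KDD 2016) selects $s$ features from a stream. It gives an arriving feature a gradient step of length $\eta$, gives the retained features a damped step of length $\eta/m$, and discards the smallest coefficient. Its published convergence theorem allows every $\eta<1/L$ and every $m\ge1$, where $L$ is the smoothness constant along sparse directions.

However, that theorem is false as stated. This paper shows that, once $\min\{m,s^2\}$ exceeds an absolute constant, the largest step length that is safe for all arrival orders and all smooth convex losses bounded below is
$$\frac{1}{L\,\min\{m,s^2\}^{1/6}},$$
up to a factor polylogarithmic in $m$. At a constant multiple of this value, OS can cycle forever on a well-conditioned least squares problem scanned in cyclic order. A polylogarithmic factor below it, the mean squared step over $K$ iterations is $O(1/K)$ for every order.

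**Keywords:** Feature Selection; Hard Thresholding; Step Length; Lower Bounds

## 1. INTRODUCTION

Online feature selection must decide which features to keep while seeing only a few at a time. Yang et al. [1] proposed OS for the problem
$$\min_{\mathbf w} f(\mathbf w)\quad\text{s.t.}\quad \|\mathbf w\|_0\le s. \tag{1}$$
Their analysis favors large values of both parameters of the algorithm. A large step length $\eta$ improves the local optimum, and a large damping parameter $m$ offsets staleness in the asynchronous version. Their Theorem 1 asserts that the two choices do not conflict: for every $m\ge1$ and $\eta<1/L$,
$$\sum_{t=0}^{K-1}\|\mathbf w^{t+1}-\mathbf w^t\|^2\le\frac{2\eta}{1-\eta L}\big(f(\mathbf w^0)-f(\mathbf w^K)\big). \tag{2}$$

This paper determines how large $\eta$ can actually be. Put $\sigma=\min\{m,s^2\}$. The contributions are the following.

- **(Cycling)** For $C\sigma^{-1/6}\le\eta<1$, we construct a least squares problem with Hessian eigenvalues in $[1/2,3/2]$ on which cyclic OS never converges. For $\eta=1/2$, the Hessian is within $O(\sigma^{-1/6})$ of the identity.
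- **(Matching guarantee)** If $f$ is smooth, convex and bounded below, and $\eta L\le c\,\sigma^{-1/6}/\log^{10}(2m)$, then the squared steps are summable for every arrival order.
- **(Local optimality)** A simple example shows that the $\eta^2$ dependence in Theorem 3 of [1] cannot be improved. The shorter step therefore has a cost in solution quality.

Informally, the exponent $1/6$ arises as follows. Take $L=1$ and coefficients of unit size. A feature enters with the sign of its negative gradient, so its coefficient keeps growing unless that gradient is reversed. Reversing one gradient takes substitutions in about $\eta^{-2}$ positions, so the last $\eta^{-2}$ arrivals are left growing. Reversing all of them requires other coefficients to decay through a squared distance of $\eta^{-4}$. Building up those coefficients takes $\eta^{-6}$ substitutions. Only about $m$ substitutions fit before the retained coefficients change scale, and only about $s^2$ can be put to use.

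### Notations and Definitions

- $X\in\mathbb R^{n\times p}$ is the data matrix, with $p>s$.
- A *least squares problem* has $f(\mathbf w)=\|X\mathbf w-\mathbf y\|^2/(2n)$ and Hessian $G=X^\top X/n$.
- $\mathbf u(\mathbf w)=-\eta\nabla f(\mathbf w)$ and $\mathbf u^t=\mathbf u(\mathbf w^t)$.
- Step $t$ leads from $\mathbf w^t$ to $\mathbf w^{t+1}$.
- $\|\cdot\|$ is the Euclidean or spectral norm.
- $\mathbf w^*$ is a solution of (1).

## 2. RELATED WORK

### 2.1 Hard Thresholding

Iterative hard thresholding is a descent method when it uses one step length below $1/L$ [2, 3]. The same argument proves (2) for $m=1$. Orthogonal matching pursuit with replacement [4] also exchanges one feature at a time, but it refits the retained coefficients. Coordinate methods for $\ell_0$ penalties use several step lengths and scale their thresholds to match [5]. OS compares coefficients produced by two step lengths without rescaling them, so these analyses do not cover it.

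### 2.2 Streaming Feature Selection

Grafting [6] and streaming weakly submodular maximization [7] re-optimize over the features they keep. The recent online sparse regression framework of Yang and Sun [8] streams samples rather than features. Berná [9] shows that rapidly decaying steps can make greedy sparse learning stagnate. We know of no earlier counterexample to (2), and of no corrected convergence theorem for general $m$.

### 2.3 Cycles and Maximal Inequalities

Periodic orbits are an established way to disprove convergence, notably for the heavy-ball method [10, 11]. The dyadic decompositions in Lemmas 4 and 7 are the classical device of Rademacher and Menshov [12].

## 3. ALGORITHM

We study Algorithm 1 of [1]. It starts from $S=\emptyset$ and $\mathbf w^0=\mathbf 0$. Step $t$ proceeds as follows.

1. Receive a feature $j\notin S$.
2. Put $v_i=w_i^t+u_i^t/m$ for $i\in S$, and put $v_j=u_j^t$.
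3. Add $j$ to $S$. If now $|S|>s$, remove an index with the smallest $|v_i|$, which may be $j$ itself.
4. Let $\mathbf w^{t+1}$ equal $\mathbf v$ on $S$ and zero elsewhere.

In the *cyclic order*, features $1,\dots,p$ are scanned repeatedly, and those already in $S$ are skipped.

The proof of (2) in [1] uses an auxiliary function $F_{\mathbf w}(\mathbf t,r)$, which moves the retained coordinates by $\mathbf t/m$. It then identifies $f(\mathbf w^{t+1})$ with the value of $F$ at $\mathbf t=(\mathbf w^{t+1}-\mathbf w^t)_S$. This loses a factor $m$, so the argument is valid only for $m=1$. The proof of the asynchronous theorem reuses the same step.

## 4. THEORETICAL ANALYSIS

This section states the results, and Appendix A proves them.

**Assumption 1.** *The function $f$ is convex, differentiable and bounded below. For all $\mathbf w$ and all $\mathbf d$ with $\|\mathbf d\|_0\le s+1$,*
$$f(\mathbf w+\mathbf d)\le f(\mathbf w)+\langle\nabla f(\mathbf w),\mathbf d\rangle+\tfrac L2\|\mathbf d\|^2 .$$

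Here $L$ plays the role of $L_F$ in [1]. Both losses used there, the squared loss and the squared hinge loss, satisfy this assumption.

### 4.1 Cycling of the OS Algorithm

**Theorem 1.** *Let $q=\min\{s,\lfloor\sqrt{m/40}\rfloor\}\ge1$. Suppose that $28q^{-1/3}\le\eta<1$ and $p\ge s+9m$. There is a least squares problem with $p$ features and*
$$\|G-I\|\le\frac{14}{\eta q^{1/3}}\le\frac12$$
*on which cyclic OS, with any tie-breaking, makes a step of norm at least $1$ in every scan. If $s=q$ and ties are broken by index, the iterates are eventually periodic.*

The example satisfies all the smoothness and strong convexity assumptions of [1]. The left side of (2) grows linearly in $K$, while the right side stays bounded above.

### 4.2 Convergence below the Threshold

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds, $m\ge1$, and*
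$$\eta L\le\frac{c}{\min\{m,s^2\}^{1/6}\log^{10}(2m)} .$$
*Then for every arrival order, every tie-breaking rule and every $K$,*
$$\frac1{K\eta^2}\sum_{t=0}^{K-1}\|\mathbf w^{t+1}-\mathbf w^t\|^2\le\frac{Cm^2\,(f(\mathbf 0)-\inf f)}{K\eta}.$$

As in [1], convergence here refers to the size of the steps. We have not optimized the factor $m^2$ or the power of the logarithm.

Call $\tau$ *safe* for $(s,m)$ if the squared steps are summable in every run that satisfies Assumption 1 and $\eta L\le\tau$. Let $\tau^*(s,m)$ be the supremum of the safe values. For $\sigma$ above an absolute constant, Theorems 1 and 2 give
$$\frac{c\,\sigma^{-1/6}}{\log^{10}(2m)}\le\tau^*(s,m)\le C\sigma^{-1/6}.$$

### 4.3 Local Optimality

For $G=I$, Theorem 3 of [1] guarantees that a local optimum attains a fraction $\eta^2/(1+\eta^2)$ of the best possible decrease. This order is exact.

**Theorem 3.** *For all $s,m\ge1$, $0<\eta<1$ and $\delta>0$, there is a least squares problem with $G=I$ on which cyclic OS converges to a point $\mathbf w^\infty$ with*
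$$f(\mathbf 0)-f(\mathbf w^\infty)\le(1+\delta)\,\eta^2\,\big(f(\mathbf 0)-f(\mathbf w^*)\big).$$

Suppose that $\eta<1$ is chosen from $s$, $m$ and the bound $L=3/2$ alone. By Theorems 1 and 3, there is a problem with eigenvalues in $[1/2,3/2]$ on which OS either fails to converge or attains only an $O(\sigma^{-1/3})$ fraction of the best decrease.

## 5. A SMALL EXAMPLE

Theorem 1 needs large $s$ and $m$, but inequality (2) already fails at $m=2$. Take $s=1$, $\eta=1/2$, and
$$f(\mathbf w)=\tfrac12\|\mathbf w-(100,126,158)^\top\|^2,$$
so that $L=1$.

Feature 1 enters with value $50$. At the next step it grows to $62.5$ and is replaced by feature 2, with value $63$. That coefficient grows to $78.75$ and is replaced by feature 3, with value $79$.

For $K=3$, the left side of (2) is $2\cdot50^2+2\cdot63^2+79^2=19179$. The right side is $3\cdot79^2=18723$.

## 6. CONCLUSIONS

Damping reduces the safe step length of OS by a factor $\min\{m,s^2\}^{1/6}$, up to logarithms in $m$, once this quantity exceeds a constant. The loss occurs for well-conditioned least squares in cyclic order. General smooth convex losses and arbitrary orders cost at most a further polylogarithmic factor. We have not determined the exact logarithmic factor, or the threshold for uniformly random arrivals.

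# APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 1

**Construction.** The hypotheses give $q>28^3$ and $m\ge40q^2$. Put $k=\lceil q^{2/3}\rceil$ and $\nu=\eta/10$. For $k<i\le q$, put
$$z_i=2-i/q,\qquad h_i=5\sqrt{i/k},$$
and let $g=6/\sum_ih_i$. We define the features, in scan order, together with a vector $\mathbf c$.

1. First come $s-q$ *anchors*, each with $c_j=2h_q$.
2. For $i=q,q-1,\dots,k+1$, there is a batch of $i$ *leaves* with $c_j=z_i$, followed by *timer* $i$ with $c_j=-h_i$.
3. Then come $k$ *closers*, each with $c_j=-3$.
4. All remaining features are *fillers*, with $c_j=\nu$.

Parts 2 and 3 have at most $q^2$ features, so there are at least $8m$ fillers.

Let $E$ be the symmetric matrix with entry $2h_i/(iz_i)$ between timer $i$ and each leaf of batch $i$, entry $g$ between each timer and each closer, and zeros elsewhere.

The leaf–timer entries form disjoint stars, each of norm at most $10/\sqrt k$. The terms with $i>q/2$ show that $g\le3.4\sqrt k/q^{3/2}$. Hence the timer–closer part has norm at most $g\sqrt{kq}\le4q^{-1/3}$, and $gk\le1/40$. Thus $\|E\|\le14q^{-1/3}$.

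Take $G=I-E/\eta$, $n=p$, $X=\sqrt p\,G^{1/2}$ and $\mathbf y=XG^{-1}\mathbf c/\eta$. Then
$$\mathbf u(\mathbf w)=\mathbf c-\eta\mathbf w+E\mathbf w .$$

A retained anchor stays at or above $2h_q$, which exceeds all other values below. So the anchors never leave, and $q$ positions remain for the other features. A retained filler stays in $[\nu,1/10]$.

Suppose that a scan begins with these $q$ positions empty or occupied by fillers. We show that it ends with fillers in all of them.

**Parts 2 and 3.** We verify the following by induction on the steps, for retained values and for the updated values $v_j$:

- a leaf of batch $i$ is within $1/(5q)$ of $z_i$;
- timer $i$ is within $h_i/10$ of $h_i$;
- a closer lies in $[2.3,3.7]$.

These bounds determine the evictions. Batch $q$ fills the $q$ positions. Timer $i$ evicts one leaf of batch $i$. The next batch evicts the other $i-1$, since $z_{i-1}-z_i=1/q$. The closers evict the last $k$ leaves.

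The bounds also give $|u_j|\le3$ for a leaf, $|u_j|\le2.2h_i$ for timer $i$, and $|u_j|\le4$ for a closer.

A leaf arrives while its timer is absent, so it enters at $z_i$. It stays for at most $2q+1$ steps and moves by at most $3(2q+1)/m<1/(5q)$.

Timer $i$ arrives while its whole batch is present, so it enters within $h_i/q$ of $-h_i+2h_i=h_i$. It then moves by at most $2.2h_iq^2/m\le0.055h_i$.

A closer arrives while all timers are present, so it enters in $[2.4,3.6]$. It then moves by at most $4k/m<0.1$. This closes the induction.

**Part 4.** Suppose that the retained timers lie in $(-\nu,1.1h_i]$ and the retained closers lie in $(-\nu,12]$, as they do initially. Then
$$-2.2h_i\le u_j\le-0.9h_i\ \text{ for timer } i,\qquad -16\le u_j\le3.7\ \text{ for a closer}.$$
In $q+1$ steps, each of these coefficients moves by at most $2.2h_q(q+1)/m<\nu$.

Whenever one of their updated values lies in $(-\nu,\nu)$, the arriving filler evicts a timer or a closer. There are only $q$ timers and closers in total. So each is evicted before it can cross this interval and reach $-\nu$.

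The timers decrease, and they are therefore all gone within $2m$ steps. During that time the closers stay below $3.7+2\cdot3.7<12$. Afterwards each closer has $u_j\le-2.9$, so it is gone within a further $5m$ steps. The assumed ranges thus persist, and the scan ends with fillers in all $q$ positions.

In every scan the first leaf enters with value $z_q=1$. Fillers affect no other coordinate. So if $s=q$, the state just after batch $q$ is the same in every scan, which gives periodicity. ∎

### A.2 Proof of Theorem 2

The objective need not decrease at each step. We show that substitutions contribute little to the displacement over long blocks of steps, and then prove descent for the long-lived part of the iterate.

**Setup.** Fix $K$. From step $K$ on, modify the run so that it admits no feature and only updates the retained coefficients. Put $\mathbf w^t=\mathbf 0$ for $t<0$. The argument never requires a feature to be admitted, so it applies to this modified run.

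A *visit* is one stay of a feature in $S$. A visit $\rho$ that enters at step $t_1$ and leaves at step $t_2$ is *present* at the times $t_1<t\le t_2$. Its *entry value* $b_\rho$ and *exit value* $a_\rho$ are its coordinates of $\mathbf v$ at these two steps. Just after $\rho$ leaves, every present visit has magnitude at least $|a_\rho|$. We regard $S$ as $s$ slots, where an entering visit takes the vacated slot or an empty one.

Let $W^t$ be the iterate written with one coordinate per visit, and write $u_\rho$ for the coordinate of $\mathbf u$ at the feature of $\rho$. The *diameter* of a time interval is the maximum of $\|W^t-W^{t'}\|$ over it. We evaluate $f$ and $\mathbf u$ on a restriction of $W^t$ by reading it as a vector of features.

Let $C_0$ be a large absolute constant. The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$. Put
$$\ell=\lceil C_0\log_2(2m)\rceil,\quad \lambda=\sigma^{-1/6}\ell^{-10},\quad r=\lfloor\lambda^{-2}\ell^{-4}\rfloor,\quad H=\ell^2,\quad M=\lceil m\rceil .$$
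Let $B$ be the largest power of two not exceeding $1/(\lambda\ell)$, and put $T=BM$. Then $H\le B$ and $\log T\lesssim\ell$. Choose $c$ in the theorem so that $5\eta L\le\lambda$.

Splitting a direction into three disjoint parts and using convexity extends Assumption 1 to $3s$-sparse directions, with constant $3L$. A convex function with this quadratic upper bound has a $3L$-Lipschitz gradient [13, Theorem 2.1.5]. We apply this fact on coordinate subspaces of dimension at most $3s$. Passing from visits to features enlarges distances by at most $\sqrt2$. So for restrictions $W,W'$ of two iterates and any set $A$ of at most $s$ features,
$$\|(\mathbf u(W)-\mathbf u(W'))_A\|\le\lambda\|W-W'\|. \tag{3}$$

Consider $n$ steps in an interval of diameter $D$, and let $U$ be the value of $\mathbf u$ at some time in that interval. The *drift error* of $\rho$ is
$$e_\rho=\frac1m\sum_t|u^t_\rho-U_\rho|,$$
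summed over those of the $n$ steps at which $\rho$ is present. Cauchy–Schwarz and (3) give
$$\|e\|\le (n/m)\lambda D. \tag{4}$$

*Window* $l$ is the interval $[lM,(l+1)M]$, and $d_l$ is its diameter. A *block* is an interval $[iT,(i+1)T]$. For $\beta\in\{1,2,4,\dots,B\}$, let $\mathcal S_\beta$ be the sum of the squared diameters of the intervals $[i\beta M,(i+1)\beta M]$, $i\in\mathbb Z$. Put $\mathcal S=\max_\beta\mathcal S_\beta$. After step $K$ the run is gradient descent on a fixed support, whose squared steps are summable. Hence $\mathcal S<\infty$.

We first compare entry values with later gradients.

**Lemma 4.** *Let $[t_1,t_2]$ have at most $T$ steps and diameter $D$. Call a visit transient if it is present at some time of the interval but at neither end. Let $Z$ be the largest norm of the transient part of $W^t$, and let $Y$ be the norm of the vector of total variations of the transient coordinates. For any set $A$ of visits present at $t_2$ but not at $t_1$,*
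$$\|(b-\mathbf u^{t_2})_A\|\lesssim\lambda\ell^{3/2}D+\lambda\min\{\sqrt{|A|}\,Z,\ \ell Y\}.$$

*Proof.* Take $U=\mathbf u^{t_2}$, so that $\|e\|\lesssim D$. Suppose that a visit present at $t_1$ survives $n$ steps of the interval, where $2^j\le n<2^{j+1}$. Its variation over these steps is at most
$$(n/m)|U_\rho|+e_\rho\le2|W_\rho^{t_1+2^j}-W_\rho^{t_1}|+3e_\rho .$$
There are $O(\ell)$ values of $j$, so these variations have norm $\lesssim\sqrt\ell D$. If the visit leaves, its final jump is at most this variation plus $|W_\rho^{t_1}-W_\rho^{t_2}|$. Reversing time handles the visits present at $t_2$. Thus the total variations of the non-transient coordinates have norm $\lesssim\sqrt\ell D$.

Let $V^t$ be $W^t$, either with or without its transient part. Let $\Lambda$ be the norm of the vector of total variations of its coordinates. Suppose that $\rho\in A$ enters at step $t_\rho$. The binary expansion of $t_2-t_\rho$ splits $[t_\rho,t_2]$ into intervals $[t_2-(i+1)2^j,\,t_2-i2^j]$, at most one for each $j$.

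For fixed $j$ these intervals do not overlap. By (3), the squared increments of $\mathbf u(V)_A$ over them sum to at most $\lambda^2\Lambda^2$. The triangle inequality over $j$ gives
$$\big\|\big(u_\rho(V^{t_\rho})-u_\rho^{t_2}\big)_{\rho\in A}\big\|\lesssim\ell\lambda\Lambda .$$
Keeping the transient part gives the bound with $Y$. Removing it changes each $u_\rho(V^{t_\rho})$ by at most $\lambda Z$, which gives the bound with $Z$. ∎

For $t_0\le t$, call a visit *new* if it is present at $t$ but not at $t_0$. The number of new visits is nondecreasing in $t$. For $\kappa\in\{r,\infty\}$, take the $\kappa$ most recently entered new visits, or all of them if there are fewer. Let $z_1\ge z_2\ge\cdots$ be their magnitudes, and define
$$R^\kappa(t_0,t)=\max_k\sqrt k\,z_k,$$
with value zero if there are none. If $t-t_0\le T$, a harmonic sum shows that these visits have norm $\lesssim\sqrt\ell\,R^\kappa(t_0,t)$.

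Let $R_l^\kappa$ be the maximum of $R^\kappa(lM,t)$ over window $l$, and put $\mathcal R^\kappa=\sum_l(R_l^\kappa)^2$. This sum is finite because $R_l^\kappa\le d_l$.

Suppose that $A$ consists of at most $\kappa$ visits that are present at a common time and leave in window $l$. They occupy distinct slots. So just after the $k$-th of them leaves, at least $k$ visits that entered in this window are present, and its exit value has magnitude at most $R_l^\kappa/\sqrt k$. Hence
$$\|a_A\|^2\lesssim\ell\,(R_l^\kappa)^2. \tag{5}$$

Finally, let $N_l$ be the maximum, over times $t$ in window $l$, of the norm of $b-\mathbf u^t$ on the visits present at $t$ but not at $lM$. Put $\mathcal N=\sum_lN_l^2$. The next lemma is where $\min\{m,s^2\}$ enters.

**Lemma 5.** $\ \mathcal N\lesssim(1+\lambda^4\ell^6\sigma)\,\mathcal R^r+(\lambda\ell^3+\lambda^6\ell^2\sigma)\,\mathcal S$.

*Proof.* Fix $t$ in window $l$, and write $R=R_l^r$ and $d=d_l$. Let $t_1$ be the first time in $[lM,t]$ with $r$ new visits, or $t_1=t$ if there is none.

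On $[lM,t_1]$, Lemma 4 applies with $|A|\le r$ and $Z\lesssim\sqrt\ell R$. Its squared bound is $\lesssim\lambda^2\ell^3d^2+R^2$.

From $t_1$ to $t$, every exit value has magnitude at most $R/\sqrt r$. Cut $[t_1,t]$ into $O(1/\lambda)$ pieces of at most $\lceil\lambda m\rceil$ steps. If $\lambda m\le1$, the pieces have no transient visits. Otherwise a transient visit drifts through a total distance of at most $2\lambda(|b_\rho|+\lambda d)$. Its entry value, its magnitude and its total variation are therefore all $\lesssim\mu$, where
$$\mu=R/\sqrt r+\lambda^2d .$$

Apply Lemma 4 to each piece, with $A$ the visits that enter in that piece and are present at $t$. Each piece has $Z^2\lesssim s\mu^2$. Over all pieces, the sizes $|A|$ sum to at most $s$, and the values $Y^2$ sum to $O(m\mu^2)$. Changing the reference gradient to $\mathbf u^t$ costs at most $\lambda d$ per piece. Therefore
$$N_l^2\lesssim R^2+\lambda\ell^3d^2+\lambda^2\ell^2\sigma\mu^2 .$$
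Use $1/r\lesssim\lambda^2\ell^4$ and sum over $l$. ∎

Next we show that a large value of $R_l^\kappa$ produces a group of growing coefficients.

**Lemma 6.** *Fix $\kappa$ and $l$. Put $t_0=lM$ and $t_H=t_0+HM$, and let $D$ be the diameter of $[t_0,t_H]$. Define*
$$Q_l^2=\lambda^2\ell^3D^2+\mathbf 1_{\{\kappa=\infty\}}\sum_{l\le l'<l+H}N_{l'}^2 .$$
*Either $R_l^\kappa\lesssim\ell Q_l$, or there are $x>0$ and a group $A$ of at most $\kappa$ visits, present at $t_H$ but not at $t_0$, such that:*

- *$|A|x^2\gtrsim(R_l^\kappa)^2$;*
- *for each $\rho\in A$, the numbers $W_\rho^{t_H}$ and $u_\rho^{t_H}$ have the same sign, $|W_\rho^{t_H}|\ge Hx$, and $|u_\rho^{t_H}|\ge x$.*

*Proof.* Assume $R_l^\kappa>0$. Put $U=\mathbf u^{t_H}$, $\gamma=1/\ell$ and $\theta(t)=1+(t-t_0)/m$. On $[t_0,t_H]$ we have $\theta(t)^\gamma\lesssim1$.

Let $t'$ be the **last** maximizer of $R^\kappa(t_0,t)/\theta(t)^{1-\gamma}$ on this interval. Write $R=R^\kappa(t_0,t')$ and $\theta'=\theta(t')$. Then
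$$R_l^\kappa\lesssim R/\theta'. \tag{6}$$
By the definition of $R$, there is a set $A_0$ of $k$ visits, among the $\kappa$ most recent new ones, whose magnitudes at $t'$ are at least $z=R/\sqrt k$.

We claim that
$$\|(b-U)_{A_0}\|\lesssim\ell^{-3/2}R+Q_l. \tag{7}$$
For $\kappa=\infty$, group the visits by entry window. Window $l'$ contributes norm at most $N_{l'}+\lambda D$, which proves (7).

For $\kappa=r$, let $t_1$ be the entry step of the oldest member of $A_0$. At most $r$ visits present at $t'$ entered from step $t_1$ on. By monotonicity, the same holds at every time of $[t_1,t']$. So the transient visits of this interval are always among the $r$ most recent. Maximality gives $R^r(t_0,t)\le R$ for $t\le t'$, so $Z\lesssim\sqrt\ell R$. Lemma 4 and (3) now give (7), since $\lambda\sqrt{r\ell}\le\ell^{-3/2}$.

For $\rho\in A_0$, let $e_\rho$ be the drift error over $[t_0,t']$, and put
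$$y_\rho=\frac{|b_\rho-U_\rho|+e_\rho}{\theta'}+\max_{1\le n\le t_H-t'}\frac1n\sum_{t=t'}^{t'+n-1}|u_\rho^t-U_\rho| ,$$
where an empty maximum is zero. Comparing $n$ with the next power of two and using (3) shows that the maxima have norm $\lesssim\sqrt\ell\lambda D$. With (4) and (7), this gives
$$\|y\|\lesssim\ell^{-3/2}R/\theta'+Q_l .$$

Call $\rho$ *good* if $y_\rho\le\gamma z/\theta'$. If fewer than half of the visits in $A_0$ are good, then $\|y\|\ge R/(\sqrt2\,\ell\theta')$. For large $C_0$ this implies $R/\theta'\lesssim\ell Q_l$, and (6) gives the first alternative.

Otherwise, let $A$ be the set of good visits. Take $\rho\in A$, say with $W_\rho^{t'}\ge z$; the negative case is symmetric. For some $0\le\tau\le\theta'-1$,
$$z\le(1+\tau)U_\rho+|b_\rho-U_\rho|+e_\rho .$$
It follows that $U_\rho$, and every average of $u_\rho$ over steps $t',\dots,t-1$ with $t\le t_H$, is at least $(1-\gamma)z/\theta'$. So the value of $\rho$ at time $t$, or its exit value at step $t-1$, is at least
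$$z\Big(1+(1-\gamma)\Big(\frac{\theta(t)}{\theta'}-1\Big)\Big)\ge z\Big(\frac{\theta(t)}{\theta'}\Big)^{1-\gamma}.$$

If $\rho$ left at step $t-1$, every visit present at $t$ would have at least this magnitude, and at least $k$ of them would be new. Then $t$ would be a later maximizer, a contradiction. So $\rho$ is present at $t_H$, with magnitude $\gtrsim Hz/\theta'$. Take $x$ to be a small constant multiple of $z/\theta'$ and use (6). ∎

**Lemma 7.** $\ \mathcal R^r\lesssim\ell^9\lambda^2\mathcal S$ *and* $\mathcal R^\infty\lesssim\ell^9\lambda^2\mathcal S+\ell^4\mathcal N$.

*Proof.* Fix $\kappa$. Divide the windows into consecutive runs of $H$. In each run, select a window with the largest $R_l^\kappa$ and apply Lemma 6. Each window lies in at most two of the resulting intervals $[t_0,t_H]$. So each visit belongs to at most two groups, and
$$\sum_{l\text{ selected}}Q_l^2\lesssim\lambda^2\ell^5\mathcal S+\mathbf 1_{\{\kappa=\infty\}}\mathcal N .$$
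It remains to bound the sum of $x^2$ over all members of all groups.

Let $\phi_\rho$ be the largest value of $|u_\rho^t-u_\rho^{t'}|$ over window endpoints $t,t'$ at which $\rho$ is present, with $|t-t'|\le2T$. Such an interval is a union of $O(\ell)$ of the intervals defining the sums $\mathcal S_\beta$, and $\rho$ is present throughout each of them. Cauchy–Schwarz and (3) give $\|\phi\|^2\lesssim\ell^2\lambda^2\mathcal S$.

Let $\psi_\rho$ be the largest drift error of $\rho$ in a single window, with $U$ taken at the start of that window. By (4), $\|\psi\|^2\lesssim\lambda^2\mathcal S$. So the members with $\phi_\rho+\psi_\rho>x/2$ contribute $O(\ell^2\lambda^2\mathcal S)$.

Follow every other member from $t_H$ to the end of the first block that starts at or after $t_H$. After $n$ steps, its value or exit value has magnitude at least
$$Hx+\frac nm(x-\phi_\rho)-\Big(\frac nm+1\Big)\psi_\rho\ge\Big(H+\frac nm\Big)\frac x2 .$$
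If it survives to the end of that block, the same estimates show that it moves by at least $Bx/2$ across the block. These members contribute $O(\mathcal S_B/B^2)=O(\ell^2\lambda^2\mathcal S)$.

The remaining members leave. Suppose that window $l'$ starts $\tau$ windows after the time $t_H$ of some group. By (5), the members of that group that leave in window $l'$ contribute $\lesssim\ell(R_{l'}^\kappa)^2/(H+\tau)^2$. There is at most one group per run, so the sum over groups is $\lesssim\ell(R_{l'}^\kappa)^2/H^2$.

Altogether,
$$\frac{\mathcal R^\kappa}H\le\sum_{l\text{ selected}}(R_l^\kappa)^2\lesssim\ell^7\lambda^2\mathcal S+\mathbf 1_{\{\kappa=\infty\}}\ell^2\mathcal N+\frac{\ell\,\mathcal R^\kappa}{H^2}.$$
Since $H=\ell^2$, the last term can be absorbed for large $C_0$. ∎

**Lemma 8.** *Put $J_l^2=\ell(R_l^\infty)^2+N_l^2+\lambda^2d_l^2$. Among the visits present at any one time, the entry values of those entering in window $l$ have norm $\lesssim J_l$. So do the exit values of those leaving in window $l$. Moreover,*
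$$\sum_lJ_l^2\lesssim\mathcal S_B/\ell^2 .$$

*Proof.* The claim for exit values is (5). For entry values, let $t$ be the given time or the end of the window, whichever is earlier, and take $U=\mathbf u^t$. Then $|W_\rho^t-b_\rho-\tau U_\rho|\le e_\rho$ for some $\tau\ge0$. Hence
$$|b_\rho|\le|W_\rho^t|+2|b_\rho-U_\rho|+e_\rho ,$$
which proves the claim.

Lemmas 5 and 7 and the choice of $\lambda$ give
$$\sum_lJ_l^2\lesssim\big(\lambda^2\ell^{14}+\lambda\ell^8+\lambda^6\sigma\ell^{20}\big)\mathcal S\lesssim\mathcal S/\ell^2. \tag{8}$$
It remains to show that $\mathcal S\lesssim\mathcal S_B$.

Fix $\beta$ and a block $[iT,(i+1)T]$ of diameter $D$, and take $U=\mathbf u^{iT}$. In each of its intervals of length $\beta M$, mark two times that attain the diameter. The sum of these squared diameters is at most the sum of the squared total variations, over the block, of the visits present at some marked time. Each such variation is
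$$\lesssim|a_\rho|+|b_\rho|+|W_\rho^{(i+1)T}-W_\rho^{iT}|+e_\rho ,$$
where $a_\rho$ and $b_\rho$ count only if the exit or entry lies in the block.

Each window contains $O(1)$ marked times. If one of these visits enters or leaves in a window, it is present at a marked time in that window or at one of the window's ends. By the first part of the lemma and (4), the sum for this block is $\lesssim D^2+\sum_{l\text{ in the block}}J_l^2$.

Thus $\mathcal S\lesssim\mathcal S_B+\sum_lJ_l^2$. For large $C_0$, (8) absorbs the last term. ∎

**Completion of the proof.** Call a visit *long* if it is present at more than $2T$ times. Let $\bar W^t$ be the restriction of $W^t$ to the long visits.

Fix block $i$ and take $U=\mathbf u^{iT}$. Let $D_i$ be the diameter of $I=[(i-2)T,(i+3)T]$, and put
$$\zeta_i^2=D_i^2/\ell^2+\sum_{l\text{ in }I}J_l^2 .$$
The drift errors over $I$ satisfy $\|e\|\lesssim D_i/\ell$.

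Let $t$ be a time in block $i$. Among the visits present at $t$, the entry and exit values that fall in $I$ have norm $\lesssim\zeta_i$, by Lemma 8. If the entry or the exit of $\rho$ falls in $I$, then respectively
$$|W_\rho^t-b_\rho-\tau U_\rho|\le e_\rho,\qquad|W_\rho^t-a_\rho+\tau'U_\rho|\le e_\rho, \tag{9}$$
where $\tau,\tau'\ge0$ are the numbers of intervening updates divided by $m$.

For a visit that is not long, both inequalities apply. Use the first if $W_\rho^tU_\rho\le0$, and the second otherwise. This gives $|W_\rho^t|\le|a_\rho|+|b_\rho|+e_\rho$, so
$$\|W^t-\bar W^t\|\lesssim\zeta_i. \tag{10}$$
A long visit present at $t$ is present throughout $[t-T,t]$ or throughout $[t,t+T]$. Its displacement there is $(T/m)U_\rho$, up to $e_\rho$. So the restriction of $U$ to these visits has norm $\lesssim D_i/B$.

Now let $t\le t'$ lie in block $i$, and put $\Delta=\bar W^{t'}-\bar W^t$. Then $\|\Delta\|\le D_i$. On the long visits present at $t$ or $t'$, we can write
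$$\Delta_\rho=\tau_\rho U_\rho+\xi_\rho,\qquad0\le\tau_\rho\le2B,\qquad\|\xi\|\lesssim\zeta_i .$$
For a visit present at both times this is the definition of the drift error, and for the others it is (9). Therefore
$$\langle U,\Delta\rangle\ge\frac{\|\Delta-\xi\|^2}{2B}+\langle U,\xi\rangle\ge\frac{\|\Delta\|^2}{2B}-O\Big(\frac{\zeta_iD_i}B\Big).$$

Convexity gives $\eta(f(\bar W^t)-f(\bar W^{t'}))\ge\langle\mathbf u(\bar W^{t'}),\Delta\rangle$. By (3) and (10), replacing $\mathbf u(\bar W^{t'})$ with $U$ costs $\lesssim\lambda(D_i+\zeta_i)D_i\lesssim\zeta_iD_i/B$.

Cut block $i$ at two times that attain its diameter, apply these estimates to the three parts, and use (10). We obtain
$$B\eta\big(f(\bar W^{iT})-f(\bar W^{(i+1)T})\big)\ge\tfrac12\operatorname{diam}(\text{block }i)^2-O(\zeta_iD_i).$$

We have $\sum_iD_i^2\lesssim\mathcal S_B$, and Lemma 8 gives $\sum_i\zeta_i^2\lesssim\mathcal S_B/\ell^2$. Hence $\sum_i\zeta_iD_i\lesssim\mathcal S_B/\ell$. Summing over $i\ge0$ and taking $C_0$ large gives
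$$\mathcal S_B\le4B\eta\,(f(\mathbf 0)-\inf f).$$

The norm of each step is at most the diameter of its block. Therefore
$$\sum_{t=0}^{K-1}\|\mathbf w^{t+1}-\mathbf w^t\|^2\le T\mathcal S_B\le8mB^2\eta\,(f(\mathbf 0)-\inf f).$$
With $C_0$ now fixed, $B^2\le m^{1/3}\ell^{18}=O(m)$. The first $K$ steps are those of the original run, so the theorem follows. ∎

### A.3 Proof of Theorem 3

Let $\alpha=(1+\delta)^{-1/2}$ and $f(\mathbf w)=\frac12\|\mathbf w-\mathbf z\|^2$. The vector $\mathbf z$ consists of $s$ ones, then $n_0$ zeros, then $s$ entries equal to $\alpha/\eta$. Choose $n_0$ so that $(1-\eta)(1-\eta/m)^{n_0}<1-\alpha$.

The first $s$ features enter with value $\eta$ and increase toward $1$. The next $n_0$ features are rejected, and by then all retained values exceed $\alpha$. The last $s$ features arrive with value $\alpha$, so they are rejected in this scan and in every later one.

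Hence $f(\mathbf 0)-f(\mathbf w^\infty)=s/2$. Selecting the last $s$ features instead gives a decrease of $s\alpha^2/(2\eta^2)$. ∎
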